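\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\textbf{Global convergence analysis of the inexact Newton method with a dimension-free relative residual error tolerance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inexact Newton method for holomorphic vector fields on $\C^n$ when the relative residual tolerance is fixed, the residual is drawn at random, and no line search is used. We prove that the tolerance $9/10$ excludes bounded spurious attractors for every field in every dimension: almost every bounded sequence accumulates at a singularity, and converges to it if it is nondegenerate. No tolerance below $1/\sqrt2$ has this property. For a generic polynomial system of a given degree, the method converges with positive probability from every point at which it is defined. If the residual is preconditioned by the inverse of the derivative, the convergence is almost sure for every tolerance in $[1/3,1)$, and $1/3$ is optimal in every dimension. In contrast, random relaxation of the Newton step, which suffices in one variable by a theorem of Sumi, admits no dimension-free tolerance.

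\medskip
\noindent
{\bf Keywords:} Inexact Newton method, relative residual tolerance, global convergence analysis, holomorphic vector field, polynomial system.
\end{abstract}

\section{Introduction}\label{sec:int}
Newton's method is the basic tool for solving nonlinear equations, and its behavior near a regular solution is well understood. Far from a solution it is unreliable. Already for cubic polynomials in one complex variable it may have attracting cycles that survive perturbation \cite{Smale1985}, and McMullen \cite{McMullen1987} proved that in degree four or more no purely iterative rational algorithm is generally convergent. In several variables the global dynamics is intricate even for two quadratic equations, see \cite{HP2008}.

In practice the linear system of each iteration is solved only until its relative residual falls below a tolerance $\theta<1$ \cite{DES1982,Ypma1984}, and one would like to fix $\theta$ in advance. Ferreira and Svaiter \cite{FS2012} showed how to do so under semi-local assumptions. Bittencourt and Ferreira \cite{BF2013}, whose work is our starting point, did so near a singularity of a vector field on a Riemannian manifold, in particular for analytic fields. Their tolerance depends on the condition number of the derivative at the singularity. In these results the starting point must already be good. Global convergence is usually obtained by damping, see \cite{EW1994,SS1986}. A Newton step shortened by a factor $\lambda$ has relative residual $1-\lambda$, so damped methods use tolerances that depend on the field and may be arbitrarily close to one. We ask whether one tolerance, fixed before the field and the dimension are known, is enough for the global problem.

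The closest earlier result is due to Sumi \cite{Sumi2021}. For a polynomial $g$ of one complex variable, he proved that the iteration $z\mapsto z-\lambda_k g(z)/g'(z)$ converges almost surely to a root from every noncritical point, if the $\lambda_k$ are independent and uniformly distributed in a disc $|\lambda-1|\leq\theta$ with $1/2<\theta<1$. In one variable this is precisely the inexact Newton method with a random residual. We borrow from him the idea that a large noise merges the components of a periodic attractor and thereby creates a fixed point.

Our subject is the case of several variables, where the admissible steps fill an ellipsoid that can be arbitrarily thin. We show that in high dimension Sumi's relaxation fails for any given $\theta<1$, and that the residual test fails for any given $\theta<1/\sqrt2$. Nevertheless the residual test with $\theta=9/10$ excludes bounded spurious attractors in all dimensions. The proof examines an ellipsoid of largest volume inside such an attractor. For polynomial systems we also control the method near infinity, by an argument from pluripotential theory, and obtain convergence from every point at which the method is defined. We know of no earlier global theorem for general holomorphic or polynomial systems in which every step passes a residual test with a universal tolerance below one.

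Section~\ref{sec:not} fixes the notation and collects the tools. The main results are stated in Section~\ref{sec:main}. Section~\ref{sec:pr} studies the open sets that the method cannot leave, and Section~\ref{sec:proof} deduces the main results. Section~\ref{sec:sc} exhibits special fields that delimit them, and Section~\ref{sec:fr} lists what remains open.

\section{Notation and auxiliary results}\label{sec:not}
We endow $\C^n$ with its Hermitian norm. The open ball of center $p$ and radius $r$ is $B_r(p)$, and $\B:=B_1(0)$. An {\it ellipsoid} is a set $a+T\B$ with $T$ complex linear and invertible.

Let $X:\C^n\to\C^n$ be a holomorphic vector field with derivative $\nabla X$. A {\it singularity} of $X$ is a point $p_*$ with $X(p_*)=0$. It is {\it nondegenerate} if $\nabla X(p_*)$ is invertible. We set
\[
\Omega:=\{p\in\C^n : X(p)\neq0,\ \det\nabla X(p)\neq0\}
\]
and always assume $\Omega\neq\emptyset$. The complement of $\Omega$ is then a proper analytic set, so it is closed, nowhere dense and of measure zero. On $\Omega$ we define the Newton correction and the Newton map,
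\[
V(p):=\nabla X(p)^{-1}X(p),\qquad N(p):=p-V(p).
\]

\begin{lemma}[Earle--Hamilton]\label{le:eh}
Let $U\subset\C^n$ be a nonempty bounded connected open set and $f:U\to U$ holomorphic. If there is $\delta>0$ with $B_\delta(f(p))\subset U$ for all $p\in U$, then $f$ has a fixed point.
\end{lemma}
\begin{proof}
See \cite{EH1970}.
\end{proof}

\begin{lemma}\label{le:psh}
Let $Y\subset\C^n$ be a proper algebraic set and $\varphi$ a plurisubharmonic function on $\C^n\setminus Y$ with $\varphi(w)\leq\log(1+\|w\|)+C$. If $\varphi\leq M$ on $B_\rho(a)\setminus Y$, then
\[
\varphi(w)\leq M+\log^+(\|w-a\|/\rho),\qquad w\notin Y.
\]
\end{lemma}
\begin{proof}
Being locally bounded above, $\varphi$ extends across $Y$ to a plurisubharmonic function with the same bounds. The estimate is then the formula for the extremal function of a ball. See \cite[Sections 2.9 and 5.1]{Klimek1991}.
\end{proof}

\begin{lemma}\label{le:mean}
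Let $J$ be a polynomial on $\C^n$ of degree $D\geq1$, with homogeneous part $J_D$ of degree $D$, and let $u$ be a unit vector. The mean value of $|J|^{-1/D}$ over an ellipsoid $a+T\B$ is at most $2n\,|J_D(Tu)|^{-1/D}$.
\end{lemma}
\begin{proof}
After an affine change of variables we may assume that the ellipsoid is $\B$. We may also assume $J_D(u)\neq0$. For $q\perp u$ write $J(q+tu)=J_D(u)\prod_{i=1}^D(t-t_i)$. Then
\[
|J(q+tu)|^{-1/D}\leq |J_D(u)|^{-1/D}\,\frac1D\sum_{i=1}^D|t-t_i|^{-1}.
\]
The integral of $|t-t_i|^{-1}$ over the unit disc is at most $2\pi$. The ratio of the volumes of the unit balls of $\C^{n-1}$ and $\C^n$ is $n/\pi$, so Fubini's theorem gives the result.
\end{proof}

\begin{lemma}[L\'evy]\label{le:levy}
Let $\{\mathcal F_k\}$ be a filtration and $A_k\in\mathcal F_k$. Almost surely, infinitely many $A_k$ occur if and only if $\sum_k\mathbb P(A_{k+1}\mid\mathcal F_k)=\infty$.
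\end{lemma}
\begin{proof}
See \cite[Section 12.15]{Williams1991}.
\end{proof}

\section{Global analysis for the inexact Newton method}\label{sec:main}
We consider two tests for a step $S$ at $p\in\Omega$. The first is the relative residual test of \cite{BF2013,DES1982}, and the second is its preconditioned form \cite{Ypma1984}:
\begin{align}
\|X(p)+\nabla X(p)S\|&\leq\theta\,\|X(p)\|, \tag{R}\label{R}\\
\|\nabla X(p)^{-1}[X(p)+\nabla X(p)S]\|&\leq\theta\,\|\nabla X(p)^{-1}X(p)\|. \tag{P}\label{P}
\end{align}
The points $p+S$ for which the chosen test holds strictly form the ellipsoid
\[
E(p):=N(p)+L(p)\B,\qquad
L(p):=\begin{cases}\theta\|X(p)\|\,\nabla X(p)^{-1}&\text{for \eqref{R}},\\ \theta\|V(p)\|\,I&\text{for \eqref{P}}.\end{cases}
\]
The {\it random inexact Newton sequence} with starting point $p_0\in\Omega$ is
\begin{equation}\label{eq:seq}
p_{k+1}=N(p_k)+L(p_k)\xi_k,\qquad k=0,1,\ldots,
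\end{equation}
where the $\xi_k$ are independent and uniformly distributed in $\B$. Thus each step is chosen uniformly among those that pass the test, and no step is ever rejected.

\begin{theorem}\label{th:main}
Let $X:\C^n\to\C^n$ be a holomorphic vector field and $p_0\in\Omega$. Suppose that
\begin{equation}\label{eq:tol}
\tfrac{9}{10}\leq\theta<1\ \text{ for test \eqref{R}},\qquad \tfrac13\leq\theta<1\ \text{ for test \eqref{P}}.
\end{equation}
Then, with probability one, the sequence \eqref{eq:seq} is well defined and either is unbounded or has a singularity $p_*$ of $X$ as a cluster point. In the second case, if $p_*$ is nondegenerate, then $\{p_k\}$ converges to $p_*$ and
\begin{equation}\label{eq:rate}
\limsup_{k\to\infty}\frac{\|p_{k+1}-p_*\|_*}{\|p_k-p_*\|_*}\leq\theta,
\end{equation}
where $\|v\|_*:=\|\nabla X(p_*)v\|$ for \eqref{R} and $\|v\|_*:=\|v\|$ for \eqref{P}.
\end{theorem}

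\begin{theorem}\label{th:poly}
Let $X:\C^n\to\C^n$ be a polynomial vector field of degree $d\geq2$, and let $H$ be its homogeneous part of degree $d$. Suppose that \eqref{eq:tol} holds and that
\begin{itemize}
\item[{\bf h1)}] $H(p)\neq0$ for all $p\neq0$;
\item[{\bf h2)}] all singularities of $X$ are nondegenerate.
\end{itemize}
Then for every $p_0\in\Omega$ the sequence \eqref{eq:seq} has the following properties.
\begin{itemize}
\item[(i)] It converges to a singularity with positive probability. If $\|p_0\|$ is large enough, each singularity is its limit with positive probability.
\item[(ii)] For test \eqref{R}, almost surely either it converges to a singularity or $\|p_k\|\to\infty$.
\item[(iii)] For test \eqref{P}, it converges to a singularity almost surely. Moreover, for each open set $\mathcal D$ containing the singularities there are $C>0$ and $\rho\in(0,1)$, independent of $p_0$, such that $\tau:=\inf\{k:p_k\in\mathcal D\}$ satisfies
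\[
\mathbb P(\tau>k)\leq C\,(1+\|p_0\|+\|V(p_0)\|)\,\rho^k,\qquad k=0,1,\ldots.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Conditions {\bf h1} and {\bf h2} hold outside a proper algebraic subset of the space of fields of degree at most $d$. By B\'ezout's theorem such a field has exactly $d^n$ singularities. Item (i) contains a deterministic statement: from every point of $\Omega$ there is a sequence that converges to a singularity and all of whose steps satisfy \eqref{R} with $\theta=9/10$.
\end{remark}

\begin{remark}
Divergence in (ii) does occur, see Proposition~\ref{pr:esc}. It is removed by restarting from the same point: for $j=1,2,\ldots$, abandon the $j$-th run as soon as $\|p_k-p_0\|>j$. By (i), the probability that the $j$-th run is never abandoned increases to a positive limit. So almost surely some run is never abandoned, and that run converges by Theorem~\ref{th:main}.
\end{remark}

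Condition \eqref{eq:tol} is in force throughout Sections~\ref{sec:pr} and~\ref{sec:proof}.

\section{Preliminary results}\label{sec:pr}
This section is deterministic. For both tests we have
\begin{equation}\label{eq:inner}
B_{\delta(p)}(N(p))\subset E(p),\qquad \delta(p):=\theta\|X(p)\|/\|\nabla X(p)\|\leq\|V(p)\|.
\end{equation}

\begin{definition}
An open set $U\subset\C^n$ is \emph{invariant} if $E(p)\subset U$ for all $p\in U\cap\Omega$. A \emph{trap} is a nonempty bounded invariant open set whose closure contains no singularity of $X$.
\end{definition}

\subsection{Bounded invariant sets}
Our aim is to prove that there are no traps. The next lemma is the source of the constant $9/10$. It says that if no ellipsoid $E(y)$ with $y\in\B$ has larger volume than $\B$, then one of them meets $\B$.

\begin{lemma}\label{le:key}
Let $9/10\leq\theta<1$ and let $G:\B\to\C^n\setminus\{0\}$ be holomorphic, with $|\det\nabla G(y)|\geq\theta^n\|G(y)\|^n$ for all $y\in\B$. Then there are $y,z\in\B$ such that
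\[
\|G(y)+\nabla G(y)(z-y)\|<\theta\|G(y)\|.
\]
\end{lemma}
\begin{proof}
Write $G=\sum_kG_k$ with $G_k$ homogeneous of degree $k$. Let $\sigma$ be the normalized measure on the unit sphere and $a_k:=\int\|G_k\|^2d\sigma$. Distinct monomials are orthogonal in $L^2(\sigma)$, and $\int|u^\alpha|^2d\sigma=(n-1)!\,\alpha!/(n-1+|\alpha|)!$, see \cite[Section 1.4]{Rudin1980}. Hence, for $0<x<1$,
\[
m(x):=\int\|G(\sqrt x\,u)\|^2d\sigma=\sum_ka_kx^k,\qquad
\int\|\nabla G(\sqrt x\,u)\|_F^2\,d\sigma=\sum_kk(k+n-1)a_kx^{k-1},
\]
where $\|\cdot\|_F$ is the Frobenius norm. Since $a_0>0$, the function $\beta(x):=xm'(x)/m(x)$ is smooth on $[0,1)$ and $\beta(0)=0$. Under the probability weights $a_kx^k/m(x)$, the variable $k$ has mean $\beta(x)$ and variance $x\beta'(x)$. In particular $\beta$ is nondecreasing.

The arithmetic--geometric mean inequality for the squared singular values gives
$\|\nabla G\|_F^2\geq n|\det\nabla G|^{2/n}\geq n\theta^2\|G\|^2$. Integrating over the sphere of radius $\sqrt x$, we obtain
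\begin{equation}\label{eq:b1}
x\beta'+\beta^2+(n-1)\beta\geq n\theta^2x .
\end{equation}
Suppose that the conclusion is false. Taking $z=(1-t)y$ we get $\|\sum_k(1-tk)G_k(y)\|\geq\theta\|G(y)\|$ for $t\in[0,1]$. Squaring and integrating over the same sphere yields
\begin{equation}\label{eq:b2}
(1-t\beta)^2+t^2x\beta'\geq\theta^2,\qquad t\in[0,1].
\end{equation}

Put $\gamma:=(1-\theta^2)/\theta^2$. We claim that $\beta(1/e)\leq\gamma$. Otherwise, for $x\in[1/e,1)$ we may take $t=(1-\theta^2)/\beta(x)<1$ in \eqref{eq:b2}, which gives $x\beta'\geq\beta^2/\gamma$. Therefore
\[
\frac1{\beta(1/e)}\geq\frac1{\beta(1/e)}-\frac1{\beta(x)}\geq\frac{1+\log x}{\gamma}.
\]
Letting $x\to1$ contradicts $\beta(1/e)>\gamma$, and the claim is proved.

On $(0,1/e]$ we thus have $\beta^2\leq\gamma\beta$, and \eqref{eq:b1} implies $(x^{n-1+\gamma}\beta)'\geq n\theta^2x^{n-1+\gamma}$. Integrating from $0$ to $1/e$,
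\[
\gamma\geq\beta(1/e)\geq\frac{n\theta^2}{(n+\gamma)e}\geq\frac{\theta^2}{(1+\gamma)e}=\frac{\theta^4}{e}.
\]
This means $\theta^6\leq e(1-\theta^2)$. But $\theta\geq9/10$ gives $\theta^6>0.53$ and $e(1-\theta^2)<0.52$.
\end{proof}

\begin{proposition}\label{pr:trap}
A holomorphic vector field on $\C^n$ has no trap.
\end{proposition}
\begin{proof}
Let $U$ be a trap. On $U$ the norm of $X$ is bounded below by a positive constant and $\nabla X$ is bounded, so $\delta(p)\geq\delta>0$ on $U\cap\Omega$. For each test we shall show that $N$ is holomorphic on $U$, that $B_\delta(N(p))\subset U$ for all $p\in U$, and that some point of a connected component $U_1$ of $U$ is mapped by $N$ into $U_1$. By connectedness we then have $B_\delta(N(p))\subset U_1$ for all $p\in U_1$. Lemma~\ref{le:eh} gives $p\in U_1$ with $V(p)=0$, so $X(p)=\nabla X(p)V(p)=0$, a contradiction.

\medskip\noindent
{\it Test \eqref{R}.} Since $E(p)\subset U$, the operators $L(p)$, and hence $\nabla X(p)^{-1}$, are bounded on $U\cap\Omega$. By density $U\subset\Omega$, and the first two assertions follow from \eqref{eq:inner}. As $U$ is bounded, there is an ellipsoid $a+T\B\subset U$ of largest volume. Let $U_1$ be the component containing it, and put $G(y):=X(a+Ty)$. For $y\in\B$ and $p=a+Ty$, maximality gives $|\det L(p)|\leq|\det T|$, that is,
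\[
\theta^n\|G(y)\|^n\leq|\det\nabla X(p)|\,|\det T|=|\det\nabla G(y)|.
\]
By Lemma~\ref{le:key} there are $y,z\in\B$ with $a+Tz\in E(a+Ty)$. So the connected set $E(a+Ty)\subset U$ meets $U_1$, and its center $N(a+Ty)$ lies in $U_1$.

\medskip\noindent
{\it Test \eqref{P}.} The map $N$ is bounded on $U\cap\Omega$, so $N$ and $V$ extend holomorphically to $U$ by Riemann's extension theorem. By continuity, for every $p\in U$ we have $\nabla X(p)V(p)=X(p)$, and the open ball $E(p)$ of center $N(p)$ and radius $\theta\|V(p)\|\geq\delta$ lies in $U$. Let $B=B_\rho(a)$ be a largest ball in $U$, so that $\theta\|V\|\leq\rho$ on $U$. Let $U_1$ be the component containing $N(B)$. If $U_1$ meets $B$, then $B\subset U_1$ and we are done. Assume that it does not.

For $r\in(0,\rho)$, Brouwer's theorem gives a fixed point $y_r$ of the map
\[
y\mapsto a-r\,\frac{N(y)-a}{\|N(y)-a\|},\qquad \|y-a\|\leq r.
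\]
Then $\|V(y_r)\|=r+\|N(y_r)-a\|$. Since $1-\theta\leq2\theta$,
\[
\|N(y_r)-a\|-\theta\|V(y_r)\|=(1-\theta)\|V(y_r)\|-r\leq2\rho-r.
\]
As $r\to\rho$ along a suitable sequence, the centers and radii of the balls $E(y_r)\subset U_1$ converge to those of an open ball $B'\subset U_1$ of radius at least $\delta$. The last inequality shows that the closures of $B$ and $B'$ meet. Since $B\cap B'=\emptyset$, the two balls are tangent at a point $q$.

Take $b\in B\cap\Omega$ and put $q_t:=q+t(b-q)$. Then $q_t\in B$ for small $t>0$ and $q_t\in B'$ for small $t<0$. By Cramer's rule $t\mapsto N(q_t)$ is meromorphic on $\C$. It is bounded for small $t>0$, so it is holomorphic at $0$. Hence $\|N(q_t)-N(q_{-t})\|<\delta$ for small $t>0$. As $B_\delta(N(q_t))\subset U_1$, both $q_{-t}$ and $N(q_{-t})$ lie in $U_1$.
\end{proof}

\subsection{Unbounded invariant sets}
In this subsection $X$ is a polynomial field of degree $d\geq2$ satisfying {\bf h1}. The map $H$ is proper, so its fibers are finite and $\det\nabla H\not\equiv0$. We set
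\[
\kappa:=1-1/d,\qquad D:=n(d-1),\qquad \Sigma:=\{u\in\C^n:\det\nabla H(u)=0\}.
\]
The polynomial $J:=\det\nabla X$ has degree $D$ and leading part $\det\nabla H$. By Euler's identity $X(p)-\nabla X(p)p/d$ has degree at most $d-1$. Cramer's rule then gives a polynomial map $Q$ of degree at most $D$ such that
\begin{equation}\label{eq:W}
V(p)=p/d+W(p),\qquad N(p)=\kappa p-W(p),\qquad W:=Q/J.
\end{equation}
In particular, if $K$ is compact and disjoint from $\Sigma$, then for all large $t$ we have $tK\subset\Omega$, and $W$ is bounded on $tK$ uniformly in $t$.

\begin{lemma}\label{le:far}
There are $R_0\geq1$ and $c\in(0,1)$ such that, for all $p\in\Omega$ with $\|p\|\geq R_0$, we have $\delta(p)\geq c\|p\|$ and $\|N(p)\|\geq c\|p\|$. For test \eqref{R} we also have
\[
B_{c\|p\|}(\kappa p)\subset E(p)\subset\{q:\|q\|\geq c\|p\|\}.
\]
\end{lemma}
\begin{proof}
By {\bf h1}, $\|H(p)\|\geq c_0\|p\|^d$ for some $c_0>0$, while $X-H$ and $\nabla X$ are $O(\|p\|^{d-1})$. This gives the bound on $\delta(p)$. Uniformly in $q$, the residual of the step from $p$ to $q$ is
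\begin{align*}
X(p)+\nabla X(p)(q-p)&=\nabla X(p)(q-\kappa p)+O(\|p\|^{d-1})\\
&=\nabla X(p)q-(d-1)H(p)+O(\|p\|^{d-1}).
\end{align*}
The first expression gives the first inclusion. If the residual has norm at most $\theta\|X(p)\|$, as it does for $q=N(p)$, the second expression gives $\|\nabla X(p)q\|\geq(d-1-\theta)\|H(p)\|-O(\|p\|^{d-1})$. Since $d-1-\theta>0$, the remaining assertions follow.
\end{proof}

In one variable the basins of Newton's method are known to be unbounded, see \cite{HSS2001}. The following lemma plays that role here.

\begin{lemma}\label{le:back}
Let $A\subset\C^n$ be a nonempty open set that contains every $p\in\Omega$ with $N(p)\in A$. Then $A$ is unbounded.
\end{lemma}
\begin{proof}
We first construct backward orbits tending to infinity. Let $K$ be a closed ball disjoint from $\Sigma$, with center $u$. Choose $C_1$, and then $t$ so large that $sK\subset\Omega$ and $\|W\|\leq C_1$ on $sK$ for all $s\geq t$, and that $tK$ has radius greater than $1+C_1d$. Given $w_0\in B_1(tu)$, we construct $w_1,w_2,\ldots\in\Omega$ with
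\[
N(w_{k+1})=w_k,\qquad \|\kappa^{k+1}w_{k+1}-\kappa^kw_k\|\leq C_1\kappa^k.
\]
Suppose that $w_0,\ldots,w_k$ are given. As $\sum_j\kappa^j=d$, the closed ball of center $w_k/\kappa$ and radius $C_1/\kappa$ lies in $\kappa^{-k-1}tK$. It is therefore mapped into itself by $p\mapsto(w_k+W(p))/\kappa$. Brouwer's theorem gives a fixed point, which serves as $w_{k+1}$ by \eqref{eq:W}. Since $\kappa^kw_k\in tK$ and $0\notin K$, we have $\|w_k\|\to\infty$.

Now suppose that $B_\rho(a)\subset A\subset B_r(0)$. Let $\Omega_k$ be the Zariski open set of those $p$ for which $p,N(p),\ldots,N^{k-1}(p)$ lie in $\Omega$. The image of $N^k:\Omega_k\to\C^n$ contains $B_1(tu)$, so this is a dominant morphism between varieties of the same dimension. Hence it is a finite unramified covering over the complement of a proper algebraic set $Y_k$, see \cite[Chapter 3]{Mumford1976}. Consequently
\[
\varphi_k(w):=\max\{\log\|p\| : p\in\Omega_k,\ N^k(p)=w\}
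\]
is plurisubharmonic on $\C^n\setminus Y_k$. By Lemma~\ref{le:far} there is $C$ with $\|p\|\leq C(1+\|N(p)\|)$ on $\Omega$, so $\varphi_k(w)-\log(1+\|w\|)$ is bounded above for each $k$. The hypothesis on $A$ gives $\varphi_k\leq\log r$ on $A\setminus Y_k$. Choose $w_0\in B_1(tu)$ outside all the $Y_k$. Lemma~\ref{le:psh} yields
\[
\log\|w_k\|\leq\varphi_k(w_0)\leq\log r+\log^+(\|w_0-a\|/\rho)
\]
for all $k\geq1$, which contradicts $\|w_k\|\to\infty$.
\end{proof}

\begin{proposition}\label{pr:dense}
Every unbounded invariant open set $U$ is dense in $\C^n$.
\end{proposition}
\begin{proof}
Take $q_j\in U\cap\Omega$ with $\|q_j\|\to\infty$. For test \eqref{R} put $t_j:=\|q_j\|$. By Lemma~\ref{le:far}, $E(q_j)/t_j$ contains a ball of radius $c$ with center in $\B$ when $j$ is large. For test \eqref{P} put $t_j:=\|V(q_j)\|$, which is at least $c\|q_j\|$ for large $j$. Then $E(q_j)/t_j$ is a ball of radius $\theta$ whose center has norm at most $1+1/c$. In both cases $t_j\to\infty$ and, after passing to a subsequence, the open set
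\[
\mathcal C:=\{u\in\C^n : u\text{ has a neighborhood }O\text{ with }t_jO\subset U\text{ for all large }j\}
\]
is nonempty.

Let $u\in\mathcal C\setminus\Sigma$. Then $t_ju\in U\cap\Omega$ for large $j$, and $N(t_ju)/t_j\to\kappa u$ by \eqref{eq:W}. From \eqref{eq:inner} and Lemma~\ref{le:far} we get
\begin{equation}\label{eq:cone}
B_{c\|u\|}(\kappa u)\subset\mathcal C.
\end{equation}
As $\mathcal C$ is open and $\Sigma$ is nowhere dense, \eqref{eq:cone} holds for all nonzero $u\in\mathcal C$. Fix such a $u$. Iterating \eqref{eq:cone}, we find $\eta>0$ such that, for every $k$, the set $\mathcal C$ contains all $v\neq0$ with
\[
\left|\log\frac{\|v\|}{\kappa^k\|u\|}\right|\leq k\eta,\qquad \angle(u,v)\leq k\eta,
\]
the angle being measured in $\mathbb R^{2n}$. For large $k$ the second condition is void, and the ranges of $\|v\|$ for consecutive $k$ overlap. Thus $\mathcal C$ contains a punctured ball around $0$. By compactness, $U$ contains shells $\{r\leq\|p\|\leq r/c\}$ with $r$ arbitrarily large.

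Suppose that $U$ is not dense. Choose such a shell with $r\geq R_0$ and $A:=B_r(0)\setminus\overline U\neq\emptyset$. Let $p\in\Omega$ with $N(p)\in A$. Then $p\notin\overline U$, because $N$ maps $\overline U\cap\Omega$ into $\overline U$. Also $\|p\|\leq r/c$ by Lemma~\ref{le:far}, and $p$ is not in the shell. Hence $p\in A$, and the bounded set $A$ contradicts Lemma~\ref{le:back}.
\end{proof}

Since $X$ has a singularity by B\'ezout's theorem, Propositions~\ref{pr:trap} and~\ref{pr:dense} give the following.

\begin{corollary}\label{co:all}
The closure of every nonempty invariant open set contains a singularity of $X$.
\end{corollary}

\section{The Newton sequence}\label{sec:proof}
We now prove Theorems~\ref{th:main} and~\ref{th:poly}. The complement of $\Omega$ has measure zero, so almost surely the sequence \eqref{eq:seq} is well defined and stays in $\Omega$. Let $\Lambda\subset\C^n$ be the closed set of its cluster points. The first lemma is the classical local result of \cite{DES1982,Ypma1984}.

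\begin{lemma}\label{le:loc}
A nondegenerate singularity $p_*$ has an open neighborhood $O(p_*)$ such that, if $\{p_k\}$ enters $O(p_*)$, then it converges to $p_*$ and \eqref{eq:rate} holds.
\end{lemma}
\begin{proof}
As $p\to p_*$ we have $N(p)-p_*=O(\|p-p_*\|^2)$ and $\|L(p)\xi\|_*\leq(\theta+o(1))\|p-p_*\|_*$, uniformly in $\xi\in\B$. So a small ball around $p_*$ for the norm $\|\cdot\|_*$ has the required property.
\end{proof}

\begin{lemma}\label{le:cl}
Almost surely, $E(p)\subset\Lambda$ for every $p\in\Lambda\cap\Omega$. In particular the interior of $\Lambda$ is invariant, and it is nonempty if $\Lambda$ meets $\Omega$.
\end{lemma}
\begin{proof}
Consider the countably many pairs $(B,B')$ of balls with rational centers and radii such that $\overline B\subset\Omega$ and $B'\subset E(p)$ for all $p\in B$. The volume of $E(p)$ is bounded on $B$, so the probability of stepping from a point of $B$ into $B'$ has a positive lower bound. By Lemma~\ref{le:levy}, almost surely and for all these pairs, $B'$ is visited infinitely often whenever $B$ is. The set $\{(p,q):p\in\Omega,\ q\in E(p)\}$ is open, so each of its points lies in $B\times B'$ for arbitrarily small such pairs. The result follows.
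\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
For $j\geq1$ let $K_j:=\{p:\|p\|\leq j,\ \|X(p)\|\geq1/j\}$. By \eqref{eq:inner} there is $v_j>0$ with $\vol E(p)\geq v_j$ on $K_j\cap\Omega$. Choose an open set $O_j\supset K_j\setminus\Omega$ of volume at most $v_j/2$. From a point of $K_j\cap\Omega$ the sequence steps into $O_j$ with probability at most $1/2$. Hence, almost surely, there is no $j$ for which it remains in $K_j\cap O_j$ from some index on.

Suppose that $\{p_k\}$ is bounded and that $\Lambda$ contains no singularity. Then the sequence lies in some $K_j$. Outside a null event it therefore visits the compact set $K_j\setminus O_j\subset\Omega$ infinitely often, so $\Lambda$ meets $\Omega$. By Lemma~\ref{le:cl} the interior of $\Lambda$ is a trap, contrary to Proposition~\ref{pr:trap}. The last assertion of the theorem is Lemma~\ref{le:loc}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:poly}]
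(i) Let $U(p_0)$ be the set of endpoints $q_k$, $k\geq1$, of strings with $q_0=p_0$, and $q_i\in\Omega$, $q_{i+1}\in E(q_i)$ for $i<k$. It is a nonempty invariant open set. The strings of length $k$ form an open set on which the joint density of $(p_1,\ldots,p_k)$ is positive. So any open set that meets $U(p_0)$ is visited with positive probability. By Corollary~\ref{co:all},
\begin{equation}\label{eq:acc}
\mathbb P(\tau<\infty)>0\quad\text{for every }p_0\in\Omega\text{ and every open }\mathcal D\supset X^{-1}(0).
\end{equation}
Taking for $\mathcal D$ the union of the sets $O(p_*)$ proves the first statement.

Next fix a singularity $p_*$, and let $Z$ be the set of those $p_0\in\Omega$ for which $U(p_0)$ misses $O(p_*)$. The union of these sets $U(p_0)$ is open, invariant and not dense, so it is bounded by Proposition~\ref{pr:dense}. It contains $N(Z)$, so $Z$ is bounded by Lemma~\ref{le:far}. This proves the second statement.

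\medskip\noindent
(ii) For an integer $R\geq R_0$ let $Z_R:=\{p\in\Omega:R\leq\|p\|\leq R/c\}$. By Lemma~\ref{le:far}, for $p\in Z_R$ the set $E(p)\cap B_{2R/c}(0)$ contains a ball of radius $c$. Hence there are a compact set $K\subset\Omega$ and $v>0$ with $\vol(E(p)\cap K)\geq v$ for all $p\in Z_R$. When $p_k\in Z_R$ we thus have
\[
\mathbb P(p_{k+1}\in K\mid p_k)\geq\frac{v}{\vol B_R(0)}\,\mathbb P(p_{k+1}\in B_R(0)\mid p_k).
\]
By Lemma~\ref{le:levy}, almost surely and for all $R$, if there are infinitely many steps from $Z_R$ into $B_R(0)$, then $\Lambda$ meets $\Omega$.

Suppose that $\{p_k\}$ is unbounded and does not tend to infinity. For some integer $R\geq R_0$ it enters $B_R(0)$ from outside infinitely often, and by Lemma~\ref{le:far} it can do so only from $Z_R$. So $\Lambda$ meets $\Omega$. By Lemma~\ref{le:cl} and Corollary~\ref{co:all}, $\Lambda$ contains a singularity. Then the sequence converges by Lemma~\ref{le:loc}, a contradiction. Bounded sequences are covered by Theorem~\ref{th:main}.

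\medskip\noindent
(iii) We use a drift argument of the usual type for Markov chains, see \cite{MT1993}. The main task is to control the poles of $W$. We may assume $p_0\notin\mathcal D$. For $p\in\Omega\setminus\mathcal D$, Lemma~\ref{le:far} and compactness give $\|V(p)\|\geq\delta(p)\geq c_1(1+\|p\|)$ with $c_1>0$. Let $s:=\theta\|V(p)\|$ be the radius of $E(p)$ and put $\alpha:=1/D$. On $E(p)$ we have $1+\|q\|=O(s)$, and so $\|Q(q)\|^\alpha=O(s)$. By Lemma~\ref{le:mean}, the mean of $|J|^{-\alpha}$ over $E(p)$ is $O(1/s)$. Therefore the mean of $\|W\|^\alpha$ over $E(p)$ is bounded independently of $p\in\Omega\setminus\mathcal D$. Moreover, by \eqref{eq:W},
\[
\|q\|\leq\lambda_0\|p\|+2\|W(p)\|,\qquad q\in E(p),\qquad\lambda_0:=1-(1-\theta)/d .
\]
On $\Omega\setminus\mathcal D$ define
\[
\Psi(p):=1+\|p\|^\alpha+(2\|W(p)\|/\lambda_0)^\alpha,\qquad
(\mathcal Pg)(p):=\frac1{\vol E(p)}\int_{E(p)\setminus\mathcal D}g .
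\]
Since $\alpha\leq1$, the preceding estimates give $\mathcal P\Psi\leq\lambda\Psi+b$, with $\lambda:=\lambda_0^\alpha<1$ and a constant $b>0$. Hence $\mathcal P^m\Psi\leq\lambda\Psi+b_1$ for all $m\geq1$, where $b_1:=b/(1-\lambda)$. Note that $(\mathcal P^m1)(p)$ is the probability that $\tau>m$ when $p_0=p$.

Let $K:=\{p\in\Omega\setminus\mathcal D:\Psi(p)\leq2b_1/(1-\lambda)\}$. For $p\in K$ the balls $E(p)$ lie in a fixed bounded set and have radii at least $\theta c_1$. So there is a finite family of balls such that each of these $E(p)$ contains one of them. Integrating \eqref{eq:acc} over the starting points in each ball of the family, and using monotone convergence, we find $m\geq1$ and $\eta\in(0,1)$ with $\mathcal P^m1\leq1-\eta$ on $K$. Put $M:=2b_1/\eta$ and $g:=\Psi+M$. Then
\[
\mathcal P^mg\leq\lambda\Psi+(1-\eta/2)M\quad\text{on }K,\qquad
\mathcal P^mg\leq\tfrac{1+\lambda}2\Psi+M\quad\text{outside }K.
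\]
As $\Psi\geq1$, it follows that $\mathcal P^mg\leq\rho_1g$ for some $\rho_1\in(0,1)$. Thus $\mathbb P(\tau>jm)\leq\rho_1^{\,j}g(p_0)$ for all $j$. Since $g(p_0)=O(1+\|p_0\|+\|V(p_0)\|)$, this is the stated bound. Taking for $\mathcal D$ the union of the sets $O(p_*)$ gives almost sure convergence.
\end{proof}

\section{Special cases}\label{sec:sc}
We turn to particular fields that show how far the hypotheses can be weakened. Condition \eqref{eq:tol} is no longer assumed.

\subsection{Fields that trap every inexact Newton sequence}
Given a rule that specifies the admissible steps, call a nonempty compact set $K\subset\Omega$ {\it strictly invariant} if every admissible step from a point of $K$ ends in the interior of $K$. No sequence that starts in such a set accumulates at a singularity, however its steps are chosen.

\begin{theorem}\label{th:opt}
Let $0<\theta<1$. In each of the following cases there is a nonempty open set of polynomial fields of some degree $d$ that have a strictly invariant set:
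\begin{itemize}
\item[(i)] test \eqref{P} on $\C^n$, for $\theta<1/3$ and any $n$;
\item[(ii)] test \eqref{R} on $\C^n$, for $\theta<1/\sqrt2$ and any sufficiently large even $n$;
\item[(iii)] relaxed steps $S=-\lambda V(p)$, $|\lambda-1|\leq\theta$, on $\C^n$, for any sufficiently large even $n$;
\item[(iv)] test \eqref{R} or \eqref{P} for real fields on $\mathbb R^2$ with a nondegenerate singularity.
\end{itemize}
In cases (i)--(iii) this open set contains fields that satisfy {\bf h1} and {\bf h2}.
\end{theorem}
\begin{proof}
Strict invariance of $K$ persists under perturbations of $X$ that are $C^1$-small on $K$, and {\bf h1} and {\bf h2} are generic. So it suffices to construct a field near $K$ that makes $K$ strictly invariant and is a $C^1$ limit of polynomial fields on $K$.

\medskip\noindent
(i) Choose $r<1$ with $\theta(2+r)<r$. Let $K$ be the union of the closed balls of radius $r$ around $\pm e_1$, where $e_1=(1,0,\ldots,0)$. Near the ball around $\pm e_1$ put $X(p):=p\pm e_1$. On that ball $N=\mp e_1$ and $\|V\|\leq2+r$, so $K$ is strictly invariant. Runge's theorem in the first coordinate provides the approximation.

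\medskip\noindent
(ii) and (iii). Choose $b\in(0,2)$ and $\mu\in(0,1)$ such that
\[
\theta^2(4/b^2+1/\mu^2)<1\ \text{ in case (ii)},\qquad 2\theta<b,\ \ \theta<\mu\ \text{ in case (iii)}.
\]
Let $n=2m$, $r_j:=b\mu^{n-j}$ and $a:=(1,\ldots,1)$. Let $\Delta$ be the closed ellipsoid $\sum_j|z_j|^2/r_j^2\leq1$ in case (ii), and the closed polydisc $\max_j|z_j|/r_j\leq1$ in case (iii). Define
\[
T(z_1,\ldots,z_n):=(-z_n,z_1,\ldots,z_{n-1}),\qquad M:=\operatorname{diag}(1/r_n,1/r_1,\ldots,1/r_{n-1}).
\]
Note that $T^n=-I$. For $i$ modulo $2n$ set
\[
K_i:=T^i(a+\Delta),\qquad X_i(p):=M(T^{-i}p-Ta).
\]
The set $K_{i+1}$ is the preimage under $X_i$ of the closed unit ball in case (ii), and of the closed unit polydisc in case (iii). For $p=T^i(a+z)\in K_i$ we have
\[
X_i(p)=\Big(\frac{2+z_1}{b},\ \frac{z_2}{\mu r_2},\ \ldots,\ \frac{z_n}{\mu r_n}\Big)\neq0 .
\]
Let $q$ be the endpoint of an admissible step from $p$ for the affine field $X_i$. In case (ii),
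\[
\|X_i(q)\|^2\leq\theta^2\|X_i(p)\|^2\leq\theta^2\big[(2+r_1)^2/b^2+1/\mu^2\big].
\]
In case (iii), $X_i(q)=(1-\lambda)X_i(p)$ has entries of modulus at most $\max\{\theta(2+r_1)/b,\,\theta/\mu\}$. Since $r_1\to0$ as $n\to\infty$, in both cases $q$ is interior to $K_{i+1}$ when $n$ is large.

It remains to find polynomial fields that converge to $X_i$ near $K_i$, for all $i$ at once. On $K_i$ the coordinate $z_j$ lies within $b\mu^\ell$ of $(T^ia)_j$, where $\ell\in\{0,\ldots,n-1\}$ is congruent to $i-j$ modulo $n$. Write $D(x,r)$ for a closed disc and put $\varepsilon:=b\mu^m$. On $K_i$ the pair $(z_1,z_{m+1})$ then lies in
\[
\begin{array}{llll}
D(-1,b)\times D(1,\varepsilon)&\text{if }0<i\leq m,\quad& D(-1,\varepsilon)\times D(-1,b)&\text{if }m<i\leq2m,\\[2pt]
D(1,b)\times D(-1,\varepsilon)&\text{if }2m<i\leq3m,\quad& D(1,\varepsilon)\times D(1,b)&\text{if }3m<i\leq4m.
\end{array}
\]
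Fix an integer $\nu$ with $(b/2)^\nu<1/4$ and let
\[
f(z):=\Big[1-\Big(\frac{z_1+1}2\Big)^\nu\Big]\Big(\frac{z_{m+1}+1}2\Big)^\nu .
\]
If $\varepsilon$ is replaced by $0$, then $|f-1|<1/4$ on the first of the four sets and $|f|<1/4$ on the other three. So, for large $m$, we have $|f-1|<1/3$ on $K_1,\ldots,K_m$ and $|f|<1/3$ on the remaining $K_i$. By Runge's theorem there are polynomials $h_l$ that tend uniformly to $1$ on $D(1,1/3)$ and to $0$ on $D(0,1/3)$. The polynomials
\[
g_l(p):=h_l(f(Tp))\,h_l(f(T^mp))
\]
tend uniformly to $1$ near $K_0$ and to $0$ near every other $K_i$. Hence the $K_i$ are disjoint, and $\sum_ig_l(T^{-i}p)X_i(p)$ tends to $X_i$ uniformly near $K_i$. By Cauchy's estimates the convergence is $C^1$ on $K:=\bigcup_iK_i$.

\medskip\noindent
(iv) Identify $\mathbb R^2$ with $\C$ and put $X(e^{s+i\phi}):=e^{G(s)+i\phi}$, where $g:=G'$ is smooth and $\operatorname{Re}g>0$. For a step $S=(x+iy)p$ at $p\neq0$, with $x,y$ real, we have $\nabla X(p)S=(gx+iy)X(p)$. So $\nabla X(p)$ is invertible, and the admissible endpoints form a set $p\,Z(g)$, where $Z(g)$ is compact and depends continuously on $g$.

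The step $S=-p$ passes \eqref{R} exactly when $|1-g|\leq\theta$, and passes \eqref{P} exactly when $|1-g|^2\leq\theta^2(1+(\operatorname{Im}g)^2)$. For both tests, therefore, $0\notin Z(g)$ when $g$ is outside
\[
\mathcal E:=\{g:(\operatorname{Re}g-1)^2+(1-\theta^2)(\operatorname{Im}g)^2\leq\theta^2\},
\]
which is a compact convex subset of the open right half-plane. For real $g$, the set $Z(g)$ is the disc of center $1-1/g$ and radius $\theta/g$. Choose $g(s)$ in the right half-plane, avoiding $\mathcal E$, with $g=(1-\theta)/3$ for $s\leq0$ and $g=2$ for $s\geq1$. For an admissible endpoint $q$, the ratio $|q|/|p|$ then lies in a fixed interval $[\epsilon,1/\epsilon]$ with $0<\epsilon<1$. It is greater than $1$ if $|p|\leq1$ and less than $1$ if $|p|\geq e$. So the annulus $\epsilon/2\leq|p|\leq2e/\epsilon$ is strictly invariant. Finally, modify $X$ smoothly inside the hole so that $X(p)=p$ near $0$, and apply the $C^1$ Weierstrass approximation theorem.
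\end{proof}

\subsection{A field with divergent sequences}
The next result shows that the second alternative in Theorem~\ref{th:poly}(ii) cannot be dropped.

\begin{proposition}\label{pr:esc}
Let $0<\theta<1$ and use test \eqref{R}. For small $\varepsilon>0$ the field
\[
X(z):=\big(z_1^2+z_2^2+z_3^2-3,\ \varepsilon(z_2^2-1),\ \varepsilon(z_3^2-1)\big)
\]
satisfies {\bf h1} and {\bf h2}, and the probability that $\|p_k\|\to\infty$ tends to $1$ as $\|p_0\|\to\infty$.
\end{proposition}
\begin{proof}
Conditions {\bf h1} and {\bf h2} are immediate. There are $R,c_1>0$, independent of $\varepsilon\leq1$, with $\|X(p)\|\geq c_1\varepsilon\|p\|^2$ for $\|p\|\geq R$. For such a $p\in\Omega$, choose a real unit vector $v$ annihilated by the first row of $\nabla X(p)$. This is possible because the condition consists of two real linear equations. Then $\|\nabla X(p)v\|\leq2\varepsilon\|p\|$. So $L(p)u=sv$ for a unit vector $u$, where
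\[
s=\frac{\theta\|X(p)\|}{\|\nabla X(p)v\|}\geq\frac{\theta}{2}\Big(\frac{c_1\|X(p)\|}{\varepsilon}\Big)^{1/2}.
\]
Lemma~\ref{le:mean}, applied to the first component of $X$, shows that the mean of $\|X\|^{-1/2}$ over $E(p)$ is at most $6/s$. For small $\varepsilon$ this is at most $\frac12\|X(p)\|^{-1/2}$. Hence $\|X(p_k)\|^{-1/2}$, stopped on entering $B_R(0)$, is a nonnegative supermartingale, and it tends to $0$ almost surely on the event that it is never stopped. By the maximal inequality, it is stopped with probability at most $\|X(p_0)\|^{-1/2}\sup_{B_R(0)}\|X\|^{1/2}$.
\end{proof}

\section{Final remarks}\label{sec:fr}
For test \eqref{P} the tolerances that exclude traps are determined exactly. For test \eqref{R} we have shown only that the dimension-free threshold lies between $1/\sqrt2$ and $9/10$, and its value remains open. The constants in Theorem~\ref{th:poly}(iii) depend on the field, so we obtain no complexity bound in terms of $n$ and $d$. Condition {\bf h1} also requires all the equations to have the same degree. Finally, Theorem~\ref{th:opt}(iv) rules out an extension to all the real analytic fields considered in \cite{BF2013}. An extension to curved K\"ahler manifolds would need a substitute for Lemma~\ref{le:eh}, since there the Newton map is in general not holomorphic.

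\end{document}
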